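\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\Q{\mathcal{Q}}\def\calE{\mathcal{E}}\def\calR{\mathcal{R}}\def\calL{\mathcal{L}}
\def\scrA{\mathscr{A}}\def\scrF{\mathscr{F}}\def\scrH{\mathscr{H}}
\def\scrN{\mathscr{N}}\def\scrU{\mathscr{U}}
\def\lam{\lambda}\def\eps{\epsilon}\def\one{\mathbf{1}}\def\hT{\widehat{T}}
\def\kotimes{\otimes\cdots\otimes}\def\ktimes{\times\cdots\times}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Sharp Threshold for Tensor Completion by Incoherent Nuclear Norms,
With and Without Corrupted Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Zhang proved that incoherent nuclear norm minimization completes a $k$th order
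$d\ktimes d$ tensor of bounded rank and coherence from $O(d^{3/2}(\log d)^2)$ random entries.
We find the true sample size, including its leading constant. Let $\lam$ bound the product of
rank and coherence in each mode, with $\lam^{k-1}=o(\log d)$. The same program then succeeds with
$(1+o(1))\lam^{k-1}d\log d$ entries, and no method can lower the constant. If each observation is
replaced by an arbitrary number with probability $\rho<1/2$, the least absolute deviation form of
the program is still exact with $(1+o(1))\lam^{k-1}d\log d/(\sqrt{1-\rho}-\sqrt\rho)^2$
observations, and this constant is optimal as well. Both guarantees come from one finite sample
bound, valid for all ranks and coherences, which also gives dimension-free stability under noise.
\end{abstract}

\section{Introduction}

A tensor of order $k$, side $d$ and bounded rank is described by $O(d)$ numbers. Exact
reconstruction from random entries takes at least about $d\log d$ of them, since otherwise some
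slice is never seen. This paper asks whether a convex program can stop at the point where such
slice by slice obstructions disappear. We show that for every $k\ge3$ the program of Yuan and
Zhang (2017) does, and that a penalized form of it continues to do so when nearly half of the data
are wrong.

\subsection{Tensor completion}

Let $T\in\R^{d_1\ktimes d_k}$ be nonzero, and put $d=\max_jd_j$ and $D=d_1\cdots d_k$. Let $P_j$
be the orthogonal projection onto the span $\calL_j$ of the mode-$j$ fibers of $T$, and set
\[
\lam_j=d_j\max_{i}\|P_je_i\|_{\ell_2}^2,\qquad \Lambda=\max_{j}\prod_{l\ne j}\lam_l .
\]
In the usual terminology $\lam_j=\mu_jr_j\ge1$, where $r_j$ is the $j$th Tucker rank and $\mu_j$
is the coherence of $\calL_j$. A bound $\lam\ge\max_j\lam_j$ is assumed known. Note that
$\Lambda\le\lam^{k-1}$.

The data are pairs $(\omega_t,y_t)$, $1\le t\le n$, where the positions $\omega_t$ are independent
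and uniform on $[d_1]\ktimes[d_k]$. Each observation has a hidden label $s_t$, which is $-1$
(\emph{corrupted}) with probability $\rho\in[0,1/2)$ and $+1$ (\emph{clean}) otherwise. The labels
are independent of each other and of the positions. In the absence of noise, $y_t=T(\omega_t)$ for
clean $t$. The corrupted values are arbitrary, and may be chosen with full knowledge of $T$, the
positions and the labels. Ordinary tensor completion is the case $\rho=0$. There we also treat a
uniformly chosen set $\Omega$ of $n$ distinct positions.

\subsection{Incoherent nuclear norm minimization}

Let $\scrU$ consist of the tensors $u_1\kotimes u_k$ such that $\|u_j\|_{\ell_2}\le1$ for every
$j$, and $\|u_j\|_{\ell_\infty}\le\sqrt{\lam/d_j}$ for all $j$ with at most two exceptions. The
incoherent nuclear norm $\|\cdot\|_\star$ of Yuan and Zhang (2017) has unit ball $\conv\scrU$. We
write $\|\cdot\|_\circ$ for its dual norm. Their estimator solves
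\begin{equation}\label{eq:yz}
\min_X\|X\|_\star\qquad\text{subject to } X(\omega)=T(\omega)\text{ for all }\omega\in\Omega .
\end{equation}
For $d_1=\cdots=d_k$, their main theorem gives exact recovery with high probability if
\begin{equation}\label{eq:old}
n\gtrsim\Big(\Lambda d+\sigma\lam^{k-2}d+\sqrt{\sigma\lam^{k-2}}\;d^{3/2}\Big)(\log d)^2 .
\end{equation}
Here $\sigma\le\lam^k$, defined in Section \ref{sec:alg}, measures the largest entry of a
subgradient at $T$. In their notation $\lam=\lam_*r_*$, $\sigma=\alpha_*^2r_*$ and
$\Lambda\asymp\mu_*r_*^{k-1}$.

Polynomial time methods attain the order $d^{3/2}$, up to logarithms, when $k=3$. See Barak and
Moitra (2016), Potechin and Steurer (2017), and Xia and Yuan (2019). Two kinds of results reach
nearly linear sample sizes. Ghadermarzy, Plan and Yilmaz (2019) use a convex atomic norm and $O(d)$
samples to make the average error small, but not zero. Hamaguchi and Tanigawa (2024) prove that a
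\emph{generic} tensor of fixed CP rank is determined by $d\log d+O(d\log\log d)$ exact entries.
That is a uniqueness theorem, and involves no convex relaxation. For matrices, Hariri (2026) and
Yan et al.\ (2026) recently showed that the nuclear norm needs $O(\mu rd\log d)$ entries, which
matches the lower bound of Cand\`es and Tao (2010) up to a constant factor.

To handle corruption we combine the norm with an $\ell_1$ loss. This was done for matrices by
Cand\`es et al.\ (2011) and Chen et al.\ (2013), and for other tensor norms by Jiang and Ng (2017)
and Driggs, Becker and Boyd-Graber (2019). The estimator is
\begin{equation}\label{eq:lad}
\hT\in\mathop{\rm arg\,min}_X\Big\{\frac1n\sum_{t=1}^n|y_t-X(\omega_t)|+\gamma\|X\|_\star\Big\},
\qquad\gamma=\gamma_0\sqrt{\frac{\lam^{k-2}d}{nD}} .
\end{equation}
The constant $\gamma_0$ will not depend on $\rho$ or on $T$.

\subsection{The threshold}

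Let $I_\rho=(\sqrt{1-\rho}-\sqrt\rho)^2$, so that $I_0=1$. Our main result, Theorem \ref{th:main},
says that (\ref{eq:lad}), and (\ref{eq:yz}) when $\rho=0$, recover $T$ with probability at least
$1-d^{-\beta}$ once
\[
n\ge\frac{1+\beta+\eps}{I_\rho}\,\Lambda d\log d+C\big(\Lambda\log(2\Lambda)+\sigma\lam^{k-2}\big)d .
\]
Since $\Lambda\le d^{k-1}$, the right side is $O(\Lambda d\log d+\sigma\lam^{k-2}d)$. Thus, at every
rank and coherence, the $d^{3/2}$ term of (\ref{eq:old}) disappears, the first term loses one
logarithm, and the second loses both. Neither remaining term can be dropped: the first is necessary
for every estimator, and the second is necessary for (\ref{eq:yz}). When $\lam^{k-1}=o(\log d)$,
and in particular for bounded rank and coherence, we obtain the exact minimax threshold
\[
n^*=\frac{\lam^{k-1}\,d\log d}{(\sqrt{1-\rho}-\sqrt\rho)^2} .
\]
No genericity or condition number assumption is made. The exponent $I_\rho$ is known from the
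recovery of binary labels from noisy parities; see Abbe et al.\ (2014) for graphs and Ahn, Lee and
Suh (2019) for hypergraphs. Those problems correspond to rank one sign tensors whose entries are
flipped at random.

\subsection{Outline}

We do not construct a dual certificate. Instead we bound from below, for all perturbations of $T$
at once, the absolute deviation on the clean sample minus that on the corrupted sample. The main
step shows that such a bound holds as soon as it holds on each slice separately, with the subspaces
$\calL_j$ treated as known. The constant $I_\rho$ then comes from a large deviation estimate on a
single slice.

Two classical ideas are used along the way. One is the splitting of a rank one test tensor into
light and heavy entries, due to Kahn and Szemer\'edi (Friedman, Kahn and Szemer\'edi, 1989; Feige
and Ofek, 2005). Zhou and Zhu (2026) use it to obtain sharp bounds for the ordinary tensor spectral
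norm. The other is the use of contraction and projection to sample a subspace of $L_1$ (Talagrand,
1990; Cohen and Peng, 2015).

Section \ref{sec:alg} collects the algebraic facts, and Section \ref{sec:conc} the probabilistic
ones. The recovery theorem and the lower bounds are in Section \ref{sec:main}. Section
\ref{sec:dis} discusses what is left open.

\section{Slices and the Incoherent Nuclear Norm}\label{sec:alg}

We regard a tensor as a function on $[d_1]\ktimes[d_k]$ with the uniform probability measure.
Accordingly, $\|X\|_p=(D^{-1}\sum_a|X(a)|^p)^{1/p}$ and $(X,Y)=D^{-1}\langle X,Y\rangle$, while
$\|X\|_\infty$ is the largest absolute entry. The same normalization applies to vectors. The norm
$\|\cdot\|_{\ell_2}$ is not normalized, and $|X|$ denotes the entrywise absolute value.

A \emph{slice} is a set of positions $v=\{a:a_j=i\}$. There are at most $kd$ slices, and each
position lies in $k$ of them. Let $\Q^0=P_1\kotimes P_k$, and let $\Q_j$ be the same product with
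$P_j$ replaced by the identity. For a slice $v$ of mode $j$, multiplication by $\one_v$ commutes
with $\Q_j$. Hence $\Q_vX=\one_v\Q_jX$ is an orthogonal projection, whose range we call $\calE_v$.
The orthogonal projection onto $\calE=\sum_v\calE_v$ is
\begin{equation}\label{eq:Q}
\Q=\Q^0+\sum_j(\Q_j-\Q^0)=\sum_v\Q_v-(k-1)\Q^0 ,
\end{equation}
and $\Q^\perp$ is the complementary projection. The entries of $P_j$ are at most $\lam_j/d_j$ in
absolute value, and $\prod_j\lam_j\le\Lambda^2$. This gives the following bounds.

\begin{proposition}\label{pr:kernel}
The entries of $D\Q_v$ are bounded in absolute value by $\Lambda d$, and those of $D\Q$ by
$k\Lambda d$. For every $X$,
\[
\|\Q_vX\|_\infty\le\Lambda d\,\|X\one_v\|_1,\qquad
\|\Q X\|_\infty\le k\Lambda d\,\|X\|_1,\qquad \|\Q^0X\|_\infty\le\Lambda^2\|X\|_1 .
\]
\end{proposition}

For $\Q$ we used (\ref{eq:Q}) on the diagonal, where a projection attains its largest absolute
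entry.

Call $W$ a \emph{dual} of $T$ if $\Q^0W=W$, $\|W\|_\circ\le1$ and $\langle W,T\rangle=\|T\|_\star$.
The next statement is Theorem 1 of Yuan and Zhang (2017). We recall their argument to make clear
that it applies to every dual.

\begin{proposition}\label{pr:sub}
A dual exists. For every dual $W$ and every $\Delta$,
\[
\|T+\Delta\|_\star\ge\|T\|_\star+\langle W,\Delta\rangle+\tbinom k2^{-1}\|\Q^\perp\Delta\|_\star .
\]
\end{proposition}

\begin{proof}
Unit vectors of $\calL_j$ have entries at most $\sqrt{\lam/d_j}$, so $\Q^0\scrU\subset\scrU$.
Applying $\Q^0$ to a norming functional of $T$ therefore yields a dual.

Take $U=u_1\kotimes u_k\in\scrU$, and order the modes so that the two exceptional ones come first.
Group the terms of $\Q^\perp U$ by the first two modes $j<l$ that carry a complementary projection
$P^\perp$. In such a group the other factors are $P_iu_i$ for $i<l$ and $u_i$ for $i>l$, and all of
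them obey the $\ell_\infty$ bound. Thus
\[
\|\Q^\perp U\|_\star\le\tbinom k2\max_{j<l}\|P_j^\perp u_j\|_{\ell_2}\|P_l^\perp u_l\|_{\ell_2},
\qquad\text{while}\qquad \langle W,U\rangle\le\prod_j\|P_ju_j\|_{\ell_2}.
\]
By Cauchy--Schwarz, $\langle W,U\rangle+\binom k2^{-1}\|\Q^\perp U\|_\star\le1$. Convexity and
homogeneity give $\langle W,X\rangle+\binom k2^{-1}\|\Q^\perp X\|_\star\le\|X\|_\star$ for all $X$.
Now put $X=T+\Delta$.
\end{proof}

Fix a dual $W$ with the smallest $\|W\|_\infty$, and define $\sigma=D\|W\|_\infty^2$. From
$|W(a)|\le\prod_j\|P_je_{a_j}\|_{\ell_2}$ we get $\sigma\le\lam^k$.

It is convenient to use a norm that does not involve $\lam$. Let $\scrA$ be the set of tensors
$f_1\kotimes f_k$ with $\|f_j\|_2\le1$ in two modes and $\|f_j\|_\infty\le1$ in the others. Let
$\|\cdot\|_\scrA$ have unit ball $\conv\scrA$. Since $\scrU\subset\sqrt{\lam^{k-2}/D}\,\scrA$,
\begin{equation}\label{eq:compare}
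\|X\|_\scrA\le\sqrt{\lam^{k-2}/D}\;\|X\|_\star .
\end{equation}

\section{Concentration of Signed Absolute Deviations}\label{sec:conc}

Throughout this section we assume $d/2\le d_j\le d$ for all $j$. Section \ref{sec:main} removes
this restriction. Put $m=n/d$ and $K=n/(\Lambda d)$. With independent Rademacher variables $\xi_t$,
independent of the data, define
\[
L(X)=\frac1n\sum_ts_t|X(\omega_t)|,\qquad \E_nX=\frac1n\sum_tX(\omega_t),\qquad
\calR(X)=\frac1n\sum_t\xi_tX(\omega_t).
\]
Then $\E L(X)=(1-2\rho)\|X\|_1$. The first theorem passes from single slices to arbitrary tensors.

\begin{theorem}\label{th:global}
Let $\beta\ge1$ and $0<\eta\le1$. There are constants $C_0=C_0(k,\beta)\ge1$ and
$C_1=C_1(k,\beta,\eta)$ such that, if $d\ge C_1$ and
$K\ge\max\{\beta^{-1}\log d,\,C_1\log(2\Lambda)\}$, the following holds with probability at least
$1-d^{-\beta}$. Whenever $\kappa\in[0,1-2\rho]$ satisfies
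\begin{equation}\label{eq:local}
L(H)\ge\kappa\|H\|_1\qquad\text{for all slices $v$ and all }H\in\calE_v,
\end{equation}
every tensor $\Delta$ satisfies
\begin{equation}\label{eq:global}
L(\Delta)\ge(\kappa-C_0\eta)\|\Delta\|_1-\frac{C_0}{\sqrt m}\|\Q^\perp\Delta\|_\scrA .
\end{equation}
\end{theorem}

We use three standard inequalities; see Ledoux and Talagrand (1991) and Boucheron, Lugosi and
Massart (2013). First, symmetrization and contraction give, for any bounded deterministic class
$\scrF$,
\begin{equation}\label{eq:contr}
\E\sup_{F\in\scrF}\big|L(F)-(1-2\rho)\|F\|_1\big|\le4\,\E\sup_{F\in\scrF}|\calR(F)| .
\end{equation}
Second, for $p$ tensors with $\|F_i\|_2\le a$ and $\|F_i\|_\infty\le b$, Bernstein's inequality
gives
\begin{equation}\label{eq:max}
\E\max_{i\le p}|\calR(F_i)|\le C\Big(a\sqrt{\log(2p)/n}+b\log(2p)/n\Big).
\end{equation}
Third, let $Y=\sup_g\sum_tg(\omega_t,s_t)$, where the functions $g$ are centered and bounded by
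one, and let $V=n\sup_g\E g^2+2\E Y$. The inequality of Bousquet (2002) implies that, for $x>0$,
\begin{equation}\label{eq:bous}
\P\{Y\ge\E Y+\sqrt{2Vx}+x/3\}\le e^{-x},\qquad \P\{Y\ge\E Y+x\}\le(eV/x)^x .
\end{equation}
We also need two lemmas, which are proved in the Appendix.

\begin{lemma}\label{lm:count}
Suppose that $m\ge\beta^{-1}\log d$ and that $d$ is large in terms of $k$ and $\beta$. With
probability at least $1-d^{-\beta}/2$, the following hold with $C=C(k,\beta)$.
\begin{enumerate}
\item[(a)] Each slice contains at most $Cm$ of the points $\omega_t$.
\item[(b)] For every set $B$ of at most $d/m^2$ slices, at most $C|B|$ of the points $\omega_t$
lie in two or more slices of $B$.
\item[(c)] $\E_n\big(|f|\one\{|f|>\sqrt m\}\big)\le C/\sqrt m$ for every $f\in\scrA$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:proj}
Let $\Pi$ be an orthogonal projection on the space of tensors. Suppose that its diagonal entries
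are at most $R/D$, where $R\le n$, and that at most a fraction $\pi$ of them are nonzero. Let $Z$
be either the tensor defined by $(Z,X)=\calR(\Pi X)$, or the centered Gaussian tensor with
$\E(Z,X)^2=\|\Pi X\|_2^2/n$. Then for $0<u\le1$ and $M>0$,
\[
\E\sup\big\{|(Z,X)|:\|X\|_1\le1,\ \|X\|_\infty\le M\big\}\le u+2\pi M\exp\Big(-\frac{nu^2}{8R}\Big).
\]
In the first case we also have $\E\|Z\|_\infty\le C(1+R\log(2D)/n)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:global}]
In this proof $C$ depends only on $k$ and $\beta$. Since $\log m=\log K+\log\Lambda$, a large $C_1$
makes $d$, $m$, $K$ and $K/\log m$ as large as we wish in terms of $k,\beta,\eta$. We use this
freely, together with $\Lambda\le m$.

\medskip\noindent\emph{Step 1: truncating the atoms.}
The unit ball of a normed space of dimension $d_j$ has a $1/2$-net of at most $5^{d_j}$ points, and
is contained in twice the convex hull of that net. Hence there is $\scrA_0\subset\scrA$ with at
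most $k^25^{kd}$ elements such that $\scrA\subset2^k\conv\scrA_0$. Define
\[
\scrN=2^k\eta\sqrt m\;\conv\big\{f\one\{|f|\le\sqrt m\}:f\in\scrA_0\big\}.
\]
Elements of $\scrN$ are bounded by $2^km$. As $\|f\|_2\le1$ on $\scrA$, (\ref{eq:max}) gives
\begin{equation}\label{eq:light}
\E\sup_{N'\in\scrN}|\calR(N')|\le C\eta\sqrt m\big(\sqrt{d/n}+\sqrt m\,d/n\big)\le C\eta .
\end{equation}
Also $\|f\one\{|f|>\sqrt m\}\|_1\le1/\sqrt m$. So on the event of Lemma \ref{lm:count}, every $N$
with $\|N\|_\scrA\le\eta\sqrt m$ has a decomposition
\begin{equation}\label{eq:split}
N=N'+N'',\qquad N'\in\scrN,\qquad\|N''\|_1\le2^k\eta,\qquad\E_n|N''|\le C\eta .
\end{equation}

\medskip\noindent\emph{Step 2: tensors without large entries.}
Let $\scrF$ be the set of all $F$ with $\|F\|_1\le2^{k+1}$ and $\|F\|_\infty\le m^7$ for which
there are $N'\in\scrN$ and $N''$ satisfying
\[
F-N'\in\calE,\qquad\Q(N'+N'')=0,\qquad\|N''\|_1\le2^k\eta .
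\]
This class is deterministic. We claim that, with probability at least $1-d^{-\beta}/2$,
\begin{equation}\label{eq:flat}
Y_\scrF:=\sup_{F\in\scrF}\big|L(F)-(1-2\rho)\|F\|_1\big|\le C\eta .
\end{equation}
For $F\in\scrF$ we have $F-N'=\Q(F-N')$, and so
\begin{equation}\label{eq:F}
F=\Q F+\Q N''+N' .
\end{equation}
Apply Lemma \ref{lm:proj} with $\Pi=\Q$, $R=k\Lambda d$, $\pi=1$ and $u=\eta$. It gives
\[
\E\sup|\calR(\Q F)|\le2^{k+1}\big(\eta+2m^7e^{-\eta^2K/(8k)}\big)\le C\eta,\qquad
\E\sup|\calR(\Q N'')|\le2^k\eta\,\E\|Z\|_\infty\le C\eta .
\]
The first bound holds because $K/\log m$ is large, and the second because $\log d\le\beta K$.
Together with (\ref{eq:contr}) and (\ref{eq:light}), this shows $\E Y_\scrF\le C\eta$.

By (\ref{eq:F}) and Proposition \ref{pr:kernel}, every $F\in\scrF$ is bounded by
$b=\min\{m^7,\,C\Lambda d+2^km\}$, and therefore $\|F\|_2^2\le2^{k+1}b$. The first inequality in
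(\ref{eq:bous}) gives, with probability at least $1-d^{-\beta}/2$,
\[
Y_\scrF\le2\E Y_\scrF+C\sqrt{b\log d/n}+Cb\log d/n .
\]
If $m^7\le\sqrt d$, then $b\log d/n\le\beta/\sqrt d$. Otherwise $\log d\le14\log m$, and
$b\log d/n\le C(\log m)/K+2^k(\log d)/d$. In both cases $b\log d/n\le\eta^2$, and (\ref{eq:flat})
follows.

\medskip\noindent\emph{Step 3: separating the heavy slices.}
From now on assume (\ref{eq:flat}) and the event of Lemma \ref{lm:count}. Let $\Delta$ satisfy
\begin{equation}\label{eq:norm}
\|\Delta\|_1\le1,\qquad\|\Q^\perp\Delta\|_\scrA\le\eta\sqrt m .
\end{equation}
Split $N=\Q^\perp\Delta$ as in (\ref{eq:split}), and put $\Delta'=\Delta-N''$. By (\ref{eq:Q}),
\[
\Delta'=G+\sum_vH_v,\qquad\text{where}\quad H_v=\Q_v\Delta,\quad G=N'-(k-1)\Q^0\Delta .
\]
Let $x_v=d\|\Delta\one_v\|_1$. Then $\sum_vx_v\le kd$. Proposition \ref{pr:kernel} gives
$\|H_v\|_\infty\le\Lambda x_v$ and $\|G\|_\infty\le2^km+km^2\le m^3$. Define
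\[
S=\{v:x_v>m^5\},\qquad F=G+\sum_{v\notin S}H_v,\qquad
\Gamma=|F|+\sum_{v\in S}|H_v|-|\Delta'|\ \ge0 .
\]
Note that $|S|\le kd/m^5$ and $\|F\|_\infty\le m^3+km^6\le m^7$. We show that $\Gamma$ is small,
both on the sample and on average.

Outside $\bigcup S$ we have $\Gamma=0$. At a position $a\in\bigcup S$, let $v_0$ be a slice through
$a$ with the largest $x_v$, so that $v_0\in S$. The triangle inequality gives
\[
\Gamma(a)\le2|G(a)|+2\sum_{v\ne v_0}|H_v(a)|\le2m^3+2k\Lambda\,x^{(2)}(a),
\]
where $x^{(2)}(a)$ is the second largest of the $k$ numbers $x_v$ with $v\ni a$. Consequently
\begin{equation}\label{eq:gamma}
\Gamma\le3km^4\,\one_{\bigcup S}+2k\Lambda\,(x^{(2)}-m^3)_+ .
\end{equation}
The set $\bigcup S$ has uniform measure at most $2|S|/d\le C/m^5$. By Lemma \ref{lm:count}(a), its
empirical measure is also at most $C/m^5$.

For $y\ge m^3$, the set $B_y=\{v:x_v>y\}$ has at most $kd/y\le d/m^2$ elements. Moreover,
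$x^{(2)}(a)>y$ means that $a$ lies in two slices of $B_y$. Using Lemma \ref{lm:count}(b) for the
first bound, we obtain
\[
\E_n(x^{(2)}-m^3)_+\le\frac Cn\int_0^\infty|B_y|\,dy\le\frac Cm,\qquad
\|(x^{(2)}-m^3)_+\|_1\le\int_{m^3}^\infty\frac{4|B_y|^2}{d^2}\,dy\le\frac C{m^3}.
\]
Inserting these estimates in (\ref{eq:gamma}) yields
$\E_n\Gamma+\|\Gamma\|_1\le C\Lambda/m=C/K\le\eta$.

\medskip\noindent\emph{Step 4: conclusion.}
We have $\|F\|_1\le\|\Delta'\|_1+\|\Gamma\|_1\le2^{k+1}$ and $F-N'\in\calE$, so $F\in\scrF$. By
(\ref{eq:flat}), (\ref{eq:local}) and $0\le\kappa\le1-2\rho$,
\begin{align*}
L(\Delta)&\ge L(F)+\sum_{v\in S}L(H_v)-\E_n\Gamma-\E_n|N''|\\
&\ge\kappa\Big(\|F\|_1+\sum_{v\in S}\|H_v\|_1\Big)-C\eta
\ \ge\ \kappa\|\Delta'\|_1-C\eta\ \ge\ \kappa\|\Delta\|_1-C_0\eta .
\end{align*}
An arbitrary $\Delta\ne0$ satisfies (\ref{eq:norm}) after division by
$\|\Delta\|_1+\|\Q^\perp\Delta\|_\scrA/(\eta\sqrt m)$. Homogeneity then gives (\ref{eq:global}).
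\end{proof}

It remains to verify (\ref{eq:local}). The leading constant in the sample size is decided here, so
the exponent has to be exact.

\begin{theorem}\label{th:slice}
Let $0<J<I_\rho$. There are constants $\kappa\in(0,1-2\rho]$ and $C_2$, depending only on $\rho$
and $J$, such that if $K\ge C_2\log(2\Lambda)$, then for each slice $v$,
\[
\P\big\{L(H)\ge\kappa\|H\|_1\text{ for all }H\in\calE_v\big\}\ge1-e^{-JK}.
\]
\end{theorem}

\begin{proof}
Let $R=\Lambda d$ and $\scrH=\{H\in\calE_v:\|H\|_1=1\}$. For $H\in\scrH$, Proposition
\ref{pr:kernel} shows that $h=|H|/R$ takes values in $[0,1]$. Its mean is $1/R$, and
$KL(H)=\sum_ts_th(\omega_t)$.

The supremum over $\theta>0$ of $1-(1-\rho)e^{-\theta}-\rho e^\theta$ is $I_\rho$. Fix $\theta>0$
at which this function equals $J+3\zeta$ for some $\zeta>0$, and let
$\kappa=\min\{\zeta/(2\theta),1-2\rho\}$. By convexity,
$(1-\rho)e^{-\theta h}+\rho e^{\theta h}\le1-(J+3\zeta)h$ for $h\in[0,1]$. Markov's inequality
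therefore gives, for each fixed $H\in\scrH$,
\begin{equation}\label{eq:point}
\P\{L(H)\le2\kappa\}\le e^{2\kappa\theta K}\big(1-(J+3\zeta)/R\big)^n\le e^{-(J+2\zeta)K}.
\end{equation}

To make this uniform, choose $\tau>0$ with $(4e\tau^2/\kappa)^{\kappa/2}\le e^{-1}$; in particular
$\tau^2\le\kappa$. Let $0<u\le\tau^2/32$, to be fixed shortly. Apply Lemma \ref{lm:proj} with
$\Pi=\Q_v$, $M=R$ and $\pi=2/d$. For both choices of $Z$,
\begin{equation}\label{eq:width}
\E\sup_{H\in\scrH}|(Z,H)|\le u+4\Lambda e^{-u^2K/8}\le2u,
\end{equation}
provided that $C_2$ is large in terms of $u$.

Let $\scrH_0$ be a maximal $\tau\sqrt R$-separated subset of $\scrH$ for the norm $\|\cdot\|_2$. For
Gaussian $Z$, the increments of $(Z,H)$ between points of $\scrH_0$ have standard deviation at
least $\tau/\sqrt K$. Sudakov's minoration and (\ref{eq:width}) then give
$(\tau/\sqrt K)\sqrt{\log|\scrH_0|}\le Cu$ with an absolute $C$. Fix $u$ so small that this implies
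$|\scrH_0|\le e^{\zeta K}$.

For $H_0\in\scrH_0$, put $h_0=|H_0|/R$ and
\[
Y=\sup\Big\{\sum_ts_t(h_0-h)(\omega_t):H\in\scrH,\ \|H-H_0\|_2\le\tau\sqrt R\Big\}.
\]
The summands are centered, because $h$ and $h_0$ have the same mean. They are bounded by one, and
their variances add up to at most $n\tau^2/R=\tau^2K$. By (\ref{eq:contr}) and (\ref{eq:width}),
$\E Y\le16uK\le\tau^2K/2\le\kappa K/2$. So $V\le2\tau^2K$ in (\ref{eq:bous}), and
\[
\P\{Y\ge\kappa K\}\le(4e\tau^2/\kappa)^{\kappa K/2}\le e^{-K}\le e^{-(J+2\zeta)K}.
\]
If $L(H_0)>2\kappa$ and $Y<\kappa K$ for every $H_0\in\scrH_0$, then $L\ge\kappa$ on $\scrH$. By
(\ref{eq:point}) and the last display, this fails with probability at most
$2e^{-(J+\zeta)K}\le e^{-JK}$.
\end{proof}

\section{Tensor Completion}\label{sec:main}

We now allow arbitrary dimensions $d_1,\dots,d_k$ and state the main result.

\begin{theorem}\label{th:main}
Let $k\ge3$, $\beta,\eps>0$ and $0\le\rho<1/2$. There are constants $\gamma_0=\gamma_0(k,\beta)$
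and $C=C(k,\beta,\eps,\rho)$ with the following property. Suppose that $d\ge C$,
$\lam\ge\max_j\lam_j$ and
\begin{equation}\label{eq:n}
n\ge\frac{1+\beta+\eps}{I_\rho}\,\Lambda d\log d+C\big(\Lambda\log(2\Lambda)+\sigma\lam^{k-2}\big)d .
\end{equation}
\begin{enumerate}
\item[(i)] With probability at least $1-d^{-\beta}$, for all $y\in\R^n$ simultaneously, every
solution of (\ref{eq:lad}) satisfies
\[
\frac1D\sum_a|\hT(a)-T(a)|\le\frac Cn\sum_{t:\,s_t=1}|y_t-T(\omega_t)| .
\]
In particular, if the clean observations are exact, then $\hT=T$ whatever the corrupted values are.
\item[(ii)] If $\rho=0$ and $\Omega$ is a uniformly chosen set of $n$ positions, then $T$ is the
unique solution of (\ref{eq:yz}) with probability at least $1-d^{-\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that $d/2\le d_j\le d$ for all $j$. Apply Theorem \ref{th:slice} with
$J=I_\rho(1+\beta+\eps/2)/(1+\beta+\eps)$, and let $\kappa$ be the resulting constant. By
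(\ref{eq:n}), condition (\ref{eq:local}) fails with probability at most
$kd\,e^{-JK}\le kd^{-\beta-\eps/2}$. Next apply Theorem \ref{th:global} with $\beta+1$ in place of
$\beta$ and with $\eta=\kappa/(2C_0)$. For large $d$ we conclude that, with probability at least
$1-d^{-\beta}$,
\begin{equation}\label{eq:key}
L(\Delta)\ge\frac\kappa2\|\Delta\|_1-C_0\sqrt{d/n}\;\|\Q^\perp\Delta\|_\scrA
\qquad\text{for all }\Delta .
\end{equation}

For general dimensions, repeat each index of mode $j$ exactly $\lfloor d/d_j\rfloor$ times, so that
all new dimensions lie in $[d/2,d]$. Lift each tensor by repeating its entries, and lift each
$\omega_t$ to a uniformly chosen copy of it. The lifted positions are independent and uniform.
Lifting preserves $\lam_j$, $L$ and $\|\cdot\|_1$. It commutes with the projections $P_j$, and hence
with $\Q^\perp$. It maps $\scrA$ into the corresponding set of larger tensors, so it does not
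increase $\|\cdot\|_\scrA$. Thus (\ref{eq:key}) for the lifted problem implies (\ref{eq:key}) for
the original one.

Take $\gamma_0=\binom k2C_0$. By (\ref{eq:compare}), the term subtracted in (\ref{eq:key}) is at
most $\gamma\binom k2^{-1}\|\Q^\perp\Delta\|_\star$. Also
$|\langle W,\Delta\rangle|\le\sqrt{\sigma D}\,\|\Delta\|_1$. Proposition \ref{pr:sub} now gives
\begin{equation}\label{eq:growth}
L(\Delta)+\gamma\big(\|T+\Delta\|_\star-\|T\|_\star\big)
\ge\Big(\frac\kappa2-\gamma_0\sqrt{\frac{\sigma\lam^{k-2}d}{n}}\Big)\|\Delta\|_1
\ge\frac\kappa4\|\Delta\|_1,
\end{equation}
where the last step uses (\ref{eq:n}) with $C\ge(4\gamma_0/\kappa)^2$.

Let $z_t=y_t-T(\omega_t)$ and $\Delta=\hT-T$. The difference $|z_t-\Delta(\omega_t)|-|z_t|$ is at
least $|\Delta(\omega_t)|-2|z_t|$, and also at least $-|\Delta(\omega_t)|$. Use the first bound for
clean $t$ and the second for corrupted $t$. Since the objective in (\ref{eq:lad}) is no larger at
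$\hT$ than at $T$, the left side of (\ref{eq:growth}) is at most $(2/n)\sum_{s_t=1}|z_t|$. This
proves (i).

For (ii), enlarge $\{\omega_1,\dots,\omega_n\}$ uniformly at random to a set $\Omega$ of size $n$.
This set is uniformly distributed. If $T+\Delta\ne T$ is feasible for (\ref{eq:yz}), then
$L(\Delta)=0$, and (\ref{eq:growth}) gives $\|T+\Delta\|_\star>\|T\|_\star$.
\end{proof}

In the rest of the section $d_1=\cdots=d_k=d\to\infty$, with $k$ and $\rho$ fixed. The next theorem
shows that the first term of (\ref{eq:n}), including the factor $1+\beta$, is the best possible.
Its proof combines the hidden signs of Cand\`es and Tao (2010) with the usual estimate of the error
of a majority vote.

\begin{theorem}\label{th:lower}
Let $1\le\lam=o(d)$, let $\alpha>0$ be fixed, and suppose that
$n\le\alpha\lam^{k-1}d\log d/I_\rho$. Let the data be $y_t=s_tT(\omega_t)$. For every estimator
$\widetilde T$ there is a rank one tensor $T$ with $\max_j\lam_j\le\lam$ such that
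\[
\P\{\widetilde T=T\}\le\exp\big(-d^{\,1-\alpha-o(1)}\big).
\]
\end{theorem}

\begin{proof}
Extra observations can be ignored, so take $n$ as large as allowed. Let $B\subset[d]$ have
$\lceil d/\lam\rceil$ elements. Draw $x$ uniformly from $\{\pm1\}^d$ and put
$T=x\otimes\one_B\kotimes\one_B$. Then $\lam_1=1$, and $\lam_j=d/|B|\le\lam$ for $j\ge2$.

Only the observations in $\{i\}\times B^{k-1}$ depend on $x_i$. Let $n_i$ be their number. It is
binomial with parameters $n$ and $p=|B|^{k-1}/d^k$, and $np=(\alpha+o(1))\log d/I_\rho$. Let
$\phi(N)$ be the Bayes error in guessing a fair sign from $N$ copies, each flipped with probability
$\rho$. The function $\phi$ is nonincreasing. Given the positions, no estimator recovers $x$ with
probability greater than $\prod_i(1-\phi(n_i))$. Multinomial counts are negatively associated
(Joag-Dev and Proschan, 1983), so the expectation of this product is at most
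$(1-\E\phi(n_1))^d\le\exp(-d\,\E\phi(n_1))$.

Put $\ell=\lfloor np\sqrt{\rho(1-\rho)}\rfloor$. If $x_1$ has exactly $\ell$ clean and $\ell$
flipped copies, the Bayes rule errs with probability $1/2$. Since $\ell^2/n\to0$ and $np^2\to0$,
Stirling's formula gives (with $0^0=1$)
\[
2\,\E\phi(n_1)\ge\frac{n!\,\big(p^2\rho(1-\rho)\big)^\ell(1-p)^{n-2\ell}}{(\ell!)^2(n-2\ell)!}
=\exp\big(-np+2\ell+O(\log\log d)\big)=d^{-\alpha-o(1)} .
\]
Thus the asserted bound holds on average over $x$, and so it holds for some $x$.
\end{proof}

\begin{corollary}\label{co:sharp}
Let $\lam^{k-1}=o(\log d)$, put $n^*=\lam^{k-1}d\log d/I_\rho$, and fix $0<\eps<1$. Consider the
tensors with $\max_j\lam_j\le\lam$, and suppose that the clean observations are exact. If
$n\ge(1+\eps)n^*$, then (\ref{eq:lad}) recovers each of them with probability tending to one,
uniformly over the class. So does (\ref{eq:yz}) when $\rho=0$. If $n\le(1-\eps)n^*$, the worst case
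success probability of every estimator tends to zero.
\end{corollary}

\begin{proof}
As $\Lambda\le\lam^{k-1}$ and $\sigma\le\lam^k$, the second term of (\ref{eq:n}) is $o(n^*)$. Apply
Theorem \ref{th:main} with both $\beta$ and $\eps$ replaced by $\eps/3$, and Theorem \ref{th:lower}
with $\alpha=1-\eps$. The lower bound also covers sampling without replacement, because a position
is repeated with probability at most $n^2/d^k=o(1)$.
\end{proof}

For larger $\lam$, the term $\sigma\lam^{k-2}d$ can dominate (\ref{eq:n}). This reflects a real
limitation of the norm.

\begin{theorem}\label{th:sigma}
Let $\lam=d^{o(1)}$ be a power of $4$ that divides $d$. There is a tensor $T$ with
$\max_j\lam_j\le\lam$ and $\sigma=\lam^{k/2}$ which, with probability tending to one, does not
solve (\ref{eq:yz}) if $n<\sigma\lam^{k-2}d/4$. There is also a tensor with $\max_j\lam_j\le\lam$
for which the same happens if $n\le c_k\lam^{2k-3}d$, where $c_k>0$ depends only on $k$.
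\end{theorem}

\begin{proof}
Take a core $G\in\{\pm1\}^{\lam\ktimes\lam}$, and form $T$ by repeating each index $d/\lam$ times.
Then $\lam_j\le\lam$. Write $\|\cdot\|$ for the ordinary spectral norm, which dominates
$\|\cdot\|_\circ$. We have
\begin{equation}\label{eq:big}
\|T\|_\star\ge D/\|T\|=\sqrt D\,\lam^{k/2}/\|G\| .
\end{equation}

We build a cheaper feasible point when $n\le d^{1+o(1)}$. Call a position in $\Omega$
\emph{isolated} if no other position in $\Omega$ has the same first two coordinates. The expected
number of non-isolated positions is at most $n^2/d^2=o(\sqrt{nd})$. So, with probability tending to
one, there are at most $\sqrt{nd}$ of them, and each slice $\{a_1=i\}$ contains $n_i\le d/\lam$
positions of $\Omega$.

For each $i$, let $S_{ij}$ be the set of $j$th coordinates of these $n_i$ positions. Put
$x_i(a_2)=T(a)$ for the isolated $a$ in the slice, and let the other coordinates of $x_i$ be zero.
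The tensor $\sum_ie_i\otimes x_i\otimes\one_{S_{i3}}\kotimes\one_{S_{ik}}$ agrees with $T$ at the
isolated positions and vanishes on the rest of $\Omega$. Adding the missing entries one at a time
gives a feasible $X$ with
\[
\|X\|_\star\le(d/\lam)^{(k-2)/2}\Big(\sum_i\sqrt{n_i}+\sqrt{nd}\Big)
\le2\sqrt D\sqrt{\frac{n}{\lam^{k-2}d}} .
\]
By (\ref{eq:big}), $T$ is not a minimizer if $4n<\lam^{2k-2}d/\|G\|^2$.

A core with random signs has $\|G\|^2\le C_k\lam$ with positive probability, by Hoeffding's
inequality and a union bound over $1/2$-nets. This proves the second assertion.

For the first, write $\lam=q^2$ and let $\mathsf H$ be a $q\times q$ Hadamard matrix. Index mode
$j$ by pairs $(a_j,b_j)\in[q]^2$, and let $G=\prod_j\mathsf H(b_j,a_{j+1})$ with $a_{k+1}=a_1$. The
multilinear form of $G$ is ${\rm tr}(A_1\mathsf H\cdots A_k\mathsf H)$, so $\|G\|\le q^{k/2}$. Hence
recovery fails if $4n<\lam^{k/2}\lam^{k-2}d$. Moreover $\|T\|\le w:=\sqrt{D/q^k}$.

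It remains to compute $\sigma$. Splitting according to $(b_1,\dots,b_k)$ writes $T$ as a sum of
$q^k$ elements of $w\scrU$. So $\|T\|_\star\le q^kw=D/w$, equality holds by (\ref{eq:big}), and
$T/w$ is a dual of $T$. Every dual $W$ satisfies $D/w=\langle W,T\rangle\le D\|W\|_\infty$.
Therefore $\sigma=D/w^2=\lam^{k/2}$.
\end{proof}

The factor $\lam^{k-1}$ in $n^*$ is caused by tensors whose slices have small support. When this
does not occur, Theorem \ref{th:global} gives a smaller sample size. For example, the convex
program attains the leading term of the uniqueness threshold of Hamaguchi and Tanigawa (2024), at
every fixed rank.

\begin{corollary}\label{co:generic}
Fix $r$ and a distribution on $\R^r$ that has a density and bounded support. Let
$A_1,\dots,A_k\in\R^{d\times r}$ have independent rows with this distribution. Let $T\ne0$ be
independent of $\Omega$, with each $\calL_j$ contained in the column space of $A_j$. For every
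sufficiently large constant $\lam$ and every fixed $\eps>0$, program (\ref{eq:yz}) recovers $T$
with probability tending to one if $n\ge(1+\eps)d\log d$.
\end{corollary}

\begin{proof}
By monotonicity we may take $n=\lceil(1+\eps)d\log d\rceil$ independent positions. Take the rows
from infinite independent sequences. Almost surely their empirical laws converge weakly, and
$A_j^\top A_j/d$ tends to a fixed positive definite matrix. Condition on such a realization. Then
$\lam_j\le\lam$ for all large $d$, if the constant $\lam$ is large enough.

On its slice $v$, each $H\in\calE_v$ is a $(k-1)$-linear form $g$ evaluated at rows of the other
$k-1$ matrices. Norm these forms by their supremum over arguments in a ball containing the support.
If $g$ has norm one, then $\|H\|_1\le1/d$. Its zero set is Lebesgue null, so there is $c_g>0$ such
that, for large $d$, $|g|>2c_g$ on a fraction at least $(1+\eps/2)/(1+\eps)$ of every slice. Cover
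the unit sphere of forms by finitely many open balls with centers $g$ and radii $c_g$.

For each center and each slice, the number of sample points in the slice with $|g|>2c_g$ is
binomial with mean at least $(1+\eps/2)\log d$. By Chernoff's bound it is at least $c\log d$, for
some $c=c(\eps)>0$, except with probability $d^{-1-\eps/4}$. After a union bound, (\ref{eq:local})
holds with a constant $\kappa>0$ with probability tending to one. Theorem \ref{th:global} with
$\beta=\lam^{k-1}$ then gives (\ref{eq:key}). As $\sigma\le\lam^k$ and $n/d\to\infty$,
(\ref{eq:growth}) follows, and with it exact recovery.
\end{proof}

\section{Concluding Remarks}\label{sec:dis}

For bounded or slowly growing rank and coherence, incoherent nuclear norm minimization needs, to
first order, no more observations than the best possible estimator. The lower bound in Theorem
\ref{th:lower} holds even if all factors but one are revealed. So neither the convex relaxation nor
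ignorance of the subspaces affects the leading constant, at any corruption rate below one half.

Two limitations remain. Theorem \ref{th:main} holds at every rank, but we have identified the exact
minimax constant only for $\lam^{k-1}=o(\log d)$. By Theorem \ref{th:sigma}, program (\ref{eq:yz})
can fail at $n^*$ once $\lam^{k-2}/\log d\to\infty$, and the range in between is open. Also, the
results concern sample size, and we give no polynomial time algorithm for these convex programs.
For $\rho>0$ the problem contains noisy $k$-XOR with $O(d\log d)$ clauses, which is believed to be
computationally hard; compare Barak and Moitra (2016).

\appendix

\section{Proof of Lemma \ref{lm:count}}

A binomial variable $N$ with mean at most $\mu$ satisfies $\E w^N\le e^{\mu w}$ for $w>1$. Hence
\begin{equation}\label{eq:bin}
\P\{N>(\mu w+\ell)/\log w\}\le e^{-\ell}.
\end{equation}
Taking $\mu=2m$, $w=e$ and $\ell=(\beta+2)\log d$ shows that (a) fails with probability at most
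$kd^{-\beta-1}$.

For nonempty sets of slices $A\subset B$, let $n(A,B)$ count the $t$ for which $\omega_t$ lies in
two distinct slices $u\in A$ and $v\in B$. This count is binomial with mean at most
$4m|A||B|/d$. Apply (\ref{eq:bin}) with $\ell=(\beta+5)|B|\log(ekd/|B|)$ and the $w\ge e$ that
minimizes the threshold. There are at most $(ekd/s)^{2s}$ pairs $(A,B)$ with $|B|=s$, and
$s\log(ekd/s)$ increases on $(0,kd]$. So, except with probability $kd(ekd)^{-\beta-3}$,
\begin{equation}\label{eq:disc}
n(A,B)\le\frac{C|B|}{\log w}\Big(\frac{wm|A|}d+\log\frac{ekd}{|B|}\Big)
\qquad\text{for all }A\subset B\text{ and all }w\ge e .
\end{equation}
The two failure probabilities add up to at most $d^{-\beta}/2$ for large $d$. Part (b) follows from
(\ref{eq:disc}) with $A=B$ and $w=e\sqrt{d/|B|}$.

Part (c) is the Kahn--Szemer\'edi estimate for heavy pairs. Let $f=f_1\kotimes f_k\in\scrA$. For a
slice $v=\{a_j=i\}$ in one of the two exceptional modes put $x_v=|f_j(i)|$, and put $x_v=0$ for all
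other slices. Then $\sum_vx_v^2\le2d$. At each sample point $|f|\le x_ux_v$, where $u,v$ are its
slices in the exceptional modes, named so that $x_u\ge x_v$. It suffices to bound the sum of
$x_ux_v/n$ over the sample points with $x_ux_v>\sqrt m$.

By (a), the points with $x_v\le x_u/\sqrt m$ contribute at most
$(Cm/n)\sum_ux_u^2/\sqrt m\le C/\sqrt m$. Each remaining point has
$1<\sqrt m\,x_v/x_u<x_v^2$. So there are powers of two $1\le\nu\le\theta$ with
\[
\nu\le\sqrt m\,x_v/x_u<2\nu,\qquad\theta\le x_v^2<2\theta .
\]
Then $x_ux_v\le2\theta\sqrt m/\nu$, and the point is counted by $n(A_{\theta\nu},B_\theta)$, where
\[
B_\theta=\{v:x_v^2\ge\theta\},\qquad A_{\theta\nu}=\{u\in B_\theta:x_u^2\ge m\theta/(4\nu^2)\}.
\]
Note that $m|A_{\theta\nu}|/d\le8\nu^2/\theta$. Put $b_\theta=|B_\theta|/d+\theta^{-2}$, so that
$\sum_\theta\theta b_\theta\le6$. Treating the cases $|B_\theta|\ge d/\theta^2$ and
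$|B_\theta|<d/\theta^2$ separately, we find
$|B_\theta|\log(ekd/|B_\theta|)\le Cdb_\theta\log(2\theta)$.

Now use (\ref{eq:disc}) with $w=e$ if $\theta\le\nu^4$, and with $w=e\sqrt\theta$ otherwise. In both
cases
\[
n(A_{\theta\nu},B_\theta)\le Cdb_\theta\big(\nu^2/\theta+\log(2\nu)\big).
\]
Summing over powers of two, the remaining points contribute at most
\[
\frac C{\sqrt m}\sum_\theta\theta b_\theta\sum_{\nu\le\theta}
\Big(\frac\nu\theta+\frac{\log(2\nu)}\nu\Big)\le\frac C{\sqrt m}.
\]
This proves (c). \qed

\section{Proof of Lemma \ref{lm:proj}}

Let $e_a$ be the indicator of position $a$, and put $g_a=D\Pi e_a$. Then
$\|g_a\|_2^2=D\Pi(a,a)\le R$ and $\|g_a\|_\infty\le R$. Moreover $g_a=0$ outside a fraction $\pi$ of
the positions $a$. In the first case $Z(a)=\calR(g_a)$, and (\ref{eq:max}) gives the bound on
$\E\|Z\|_\infty$. In the second case $Z(a)$ is Gaussian with variance $\|g_a\|_2^2/n$.

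In both cases $\E Z(a)^2\le R/n\le1$ and $\P\{|Z(a)|>u\}\le2\exp(-nu^2/(4R))$, by Bernstein's
inequality or the Gaussian tail bound. Cauchy--Schwarz yields
\[
\E\,|Z(a)|\one\{|Z(a)|>u\}\le2\exp(-nu^2/(8R)).
\]
If $\|X\|_1\le1$ and $\|X\|_\infty\le M$, then $|(Z,X)|\le u+M\|Z\one\{|Z|>u\}\|_1$. The right side
does not depend on $X$, and taking its expectation proves the lemma. \qed

\end{document}
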